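# The Sample Complexity of PAC-Bayesian Fairness Certificates for Multi-Class Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastian et al. (2026) learn binary classifiers that carry a PAC-Bayesian certificate of accuracy and fairness, and they leave the multi-class case open. We determine, up to constant factors, how far any such extension can go. Suppose that there are $C$ classes and that the certificate must come within $\varepsilon$ of the risk of every fair posterior with KL divergence at most $K$. Demographic Parity then takes $\Theta((K+C)/\varepsilon^2)$ examples, and Equalized Odds takes

$$\Theta\left(\frac K{\varepsilon^2}+\min\left\{\frac{C^2}{\varepsilon^2},\ \frac{CK}{\varepsilon^4}+\frac{C^{4/3}K^{1/3}}{\varepsilon^{4/3}}\right\}\right).$$

The lower bounds hold for all learners, and they show that competing with Gibbs classifiers is polynomially harder than competing with single voters of the same complexity. The matching algorithm can certify Equalized Odds from far fewer examples than the confusion matrix has entries.

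## 1 Introduction

A fairness guarantee is useful only if it holds beyond the training data. Bastian et al. (2026) obtain such guarantees from PAC-Bayesian theory and minimize them, which gives a self-bounding algorithm in the sense of Freund (1998). For Gibbs classifiers their certificates converge at the usual rate $\sqrt{\mathrm{KL}/m}$, up to a logarithmic term. Their analysis covers two classes, and their conclusion proposes an extension to more.

We find the best possible rate for that extension. For Equalized Odds, the number of examples passes through three regimes.

| Number of classes | Examples necessary and sufficient |
|---|---|
| $C\le K/\varepsilon^2$ | $(K+C^2)/\varepsilon^2$ |
| $K/\varepsilon^2\le C\le K^2/\varepsilon^8$ | $CK/\varepsilon^4$ |
| $C\ge K^2/\varepsilon^8$ | $C^{4/3}K^{1/3}/\varepsilon^{4/3}$ |

This has three consequences. *(i)* In the middle regime, the KL divergence is multiplied by the number of classes, and the optimal rate is the fourth root $(CK/m)^{1/4}$. *(ii)* The direct extension, which estimates both confusion matrices, is optimal only in the first regime. *(iii)* For the risk, PAC-Bayes handles mixtures at the price of a union bound, but for multi-class fairness no method can. The cause is the cancellation between unfair voters that Bastian et al. illustrate in their Example 4.2.

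**Organization of the paper.** Section 2 fixes the notation. Section 3 defines the certification problem and reviews earlier work. Section 4 states the main theorem and proves the lower bounds. Section 5 gives the matching algorithm. Two longer proofs are in Appendix A.

## 2 Multi-Class Classification Setting

### 2.1 Setting and Notations

The label set is $\mathcal Y=[C]$. Examples $(x,g,y)$ are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{a,b\}\times\mathcal Y$, where $g$ is the sensitive group. The input $x$ may encode $g$. A *classifier* $Q$ is a possibly randomized map from $\mathcal X$ to $\mathcal Y$, and its risk is $\mathrm R(Q)=\mathbb P(Q(x)\ne y)$.

We fix $\kappa\in(0,1/3]$ and $\delta\in(0,1/100]$ throughout. We call $\mathcal D$ *admissible* if $\mathbb P(g\mid y)\ge\kappa$ for both groups and every label of positive probability. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\kappa$ and $\delta$. We write $m\ll X$ when $m/X$ is below a small enough absolute constant. Total variation distance is denoted by $\mathrm{TV}$.

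### 2.2 PAC-Bayesian Background

Let $\mathcal H$ be a set of *voters* $h:\mathcal X\to\mathcal Y$, with a prior $\pi$. A posterior $\rho$ defines the Gibbs classifier that predicts $h(x)$ for a fresh $h\sim\rho$. We identify $\rho$ with this classifier and write $\rho[f]=\mathbb E_{h\sim\rho}f(h)$. For bounded $f$, the change-of-measure formula (see Catoni, 2004) reads

$$-\ln\pi[e^{-f}]=\min_\rho\big\{\rho[f]+\mathrm{KL}(\rho\|\pi)\big\}.\tag{1}$$

## 3 Multi-Class Fairness Setting

### 3.1 Fairness Measures and Certificates

Let $p_g$ be the law of the prediction $Q(x)$ given the group, and $p_{y,g}$ its law given the label and the group. **Demographic Parity** (Dwork et al., 2012) and **Equalized Odds** (Hardt et al., 2016) are measured by

$$\mathrm{DP}(Q)=\mathrm{TV}(p_a,p_b),\qquad \mathrm{EO}(Q)=\sum_y\mathbb P(y)\,\Delta_y(Q),\quad\text{where }\Delta_y(Q)=\mathrm{TV}(p_{y,a},p_{y,b}).$$

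For $C=2$ these are the measures of Bastian et al. Given $\mathrm F\in\{\mathrm{DP},\mathrm{EO}\}$, we call $Q$ *fair* if $\mathrm F(Q)=0$, and we set $\mathrm J=\mathrm R+\mathrm F$. This is twice their trade-off objective at $\lambda=1/2$. A larger fixed weight on $\mathrm F$ only changes the constants below.

**Definition 3.1.** A *$(K,\varepsilon)$-certifying learner* maps a sample to a classifier $\widehat Q$ and a number $B$ such that, for every admissible $\mathcal D$:

- (validity) $\mathrm J(\widehat Q)\le B$ with probability at least $1-\delta$;
- (tightness) for each fair $\rho^*$ with $\mathrm{KL}(\rho^*\|\pi)\le K$, we have $B\le \mathrm R(\rho^*)+\varepsilon$ with probability at least $1-\delta$.

Let $m_{\mathrm F}(C,K,\varepsilon)$ be the least positive sample size at which such a learner exists for every $(\mathcal X,\mathcal H,\pi)$.

If a generalization bound holds for all posteriors and is $\varepsilon$-tight at each such $\rho^*$, then minimizing it gives a certifying learner. Lower bounds on $m_{\mathrm F}$ therefore limit every bound of this kind.

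### 3.2 Existing Guarantees

**Related Works.** PAC-Bayesian fairness bounds are due to Oneto et al. (2020) and Bastian et al. (2026), both for two classes. Multi-class guarantees of other kinds appear in Denis et al. (2024), Zhang et al. (2026) and Zamani et al. (2026). PAC-Bayesian bounds on confusion matrices were proved by Morvant et al. (2012) and Adams et al. (2024). The latter control the whole matrix with a complexity term of order $\mathrm{KL}+C^2$, up to logarithms.

Auditing one *fixed* classifier is a distribution testing problem, and fewer examples than cells are known to suffice. The relevant results concern closeness (Batu et al., 2013; Chan et al., 2014; Diakonikolas et al., 2021), conditional independence (Canonne et al., 2018), and fairness across many groups (Monteiro Paes et al., 2023). A union bound extends them to a finite list of classifiers. Section 4.3 shows that the resulting rates are false for mixtures. We know of no earlier tight characterization for multi-class Gibbs classifiers.

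**A Plug-in Bound.** Our baseline is a total variation version of the bound of Adams et al., and its proof is standard.

**Proposition 3.2.** $m_{\mathrm{DP}}\lesssim(K+C)/\varepsilon^2$ and $m_{\mathrm{EO}}\lesssim(K+C^2)/\varepsilon^2$.

*Proof.* For EO, let $\nu^h$ be the law of $(g,y,h(x))$, on $N=2C^2$ cells. For DP, use the law of $(g,h(x),\mathbf 1[h(x)\ne y])$, on $N=4C$ cells. Hats denote empirical versions.

For each set $E$ of cells, Hoeffding's lemma implies $\mathbb E\exp(m(\hat\nu^h(E)-\nu^h(E))^2)\le\sqrt2$. Sum over $E$, then apply Markov's inequality, (1) and Jensen's inequality. With probability at least $1-\delta$, for all $\rho$,

$$m\,\mathrm{TV}(\nu^\rho,\hat\nu^\rho)^2\le \mathrm{KL}(\rho\|\pi)+\ln(2^{N+1}/\delta).$$

A conditioning event of mass $w$ with conditional law $p$ satisfies $w\|p-\hat p\|_1\le\|wp-\hat w\hat p\|_1+|w-\hat w|$. Admissibility then gives $|\mathrm J(\rho)-\widehat{\mathrm J}(\rho)|\lesssim\mathrm{TV}(\nu^\rho,\hat\nu^\rho)$. The learner minimizes the resulting upper bound on $\mathrm J$. ∎

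## 4 Limits of Fairness Generalization Bounds

**Theorem 4.1.** For all $C\ge2$, $K\ge1$ and $0<\varepsilon\le10^{-3}$,

$$m_{\mathrm{DP}}\asymp\frac{K+C}{\varepsilon^2},\qquad m_{\mathrm{EO}}\asymp\frac K{\varepsilon^2}+\min\left\{\frac{C^2}{\varepsilon^2},\ \frac{CK}{\varepsilon^4}+\Big(\frac{C^4K}{\varepsilon^4}\Big)^{1/3}\right\}.$$

We prove the lower bounds in a stronger form that does not require a certificate. Say that $m$ examples are *insufficient* if there is a finite $\mathcal H$, with uniform prior, on which every learner fails as follows. For some admissible $\mathcal D$ and some fair $\rho^*$ with $\mathrm{KL}(\rho^*\|\pi)\le K$,

$$\mathbb P\big(\mathrm J(\widehat Q)>\mathrm R(\rho^*)+\varepsilon\big)\ge1/20.$$

Since $2\delta<1/20$, this implies $m_{\mathrm F}>m$. The output $\widehat Q$ is arbitrary, so majority votes and post-processed classifiers are covered.

Set $\eta=500\varepsilon\le1/2$. We follow Assouad's method (1983). The squared Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is subadditive on products and satisfies $\mathrm{TV}\le H$. We use two elementary facts.

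- **(A)** If the two values of a uniform sign $\theta$ give data laws with $H^2\le1/16$, then every statistic $\alpha$ satisfies $\mathbb P(\theta\alpha\le0)\ge3/8$.
- **(B)** If $N$ events each have probability at least $1/8$, then at least $N/16$ of them occur with probability at least $1/16$.

These facts give the classical term $K/\varepsilon^2$ for both measures. Let $x$ be uniform on $\lfloor K\rfloor$ points. Let $y\in\{1,2\}$ have $\mathbb P(y=1\mid x)=(1+\eta\theta_x)/2$ for uniform signs $\theta_x$, and let $g$ be an independent fair coin. Every classifier is then fair. Take as voters all maps to $\{1,2\}$. If $m\ll K/\eta^2$, apply (A) to $\alpha=\mathbb P(\widehat Q(x)=1)-1/2$ at each point. By (B), the excess risk is at least $\eta/32>\varepsilon$ with probability at least $1/16$.

### 4.1 From Equalized Odds to Imitation

In our hard instances, group $a$ can be classified perfectly and group $b$ cannot. A fair classifier must then reproduce in group $a$ the errors it makes in group $b$, as in the post-processing of Hardt et al. (2016).

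Use $Z$ labels as *rows* $r$, and $2T$ other labels as *columns* $z=(j,u)\in[T]\times\{\pm1\}$. Let $P$ and $P'$ be laws of $(r,z)$ with the same row marginal. Define $\mathcal D(P,P')$ by drawing $g$ uniformly and continuing as follows.

- If $g=b$, draw $(r,z)\sim P$ and set $x=(b,r,z)$. Set $y=z$ with probability $3/4$, and $y=r$ otherwise.
- If $g=a$, then with probability $3/4$ draw $(r,z)\sim P$ and set $x=(a,z)$, $y=z$. Otherwise draw $(r,z)\sim P'$ and set $x=(a,r,z)$, $y=r$.

The label is independent of the group, so this distribution is admissible. For a classifier $Q$, let $P^Q$ be the law of $(r,Q(a,r,z))$ when $(r,z)\sim P'$.

All our voters predict $z$ on the inputs $(b,r,z)$ and $(a,z)$, and predict some column on $(a,r,z)$. Hence every posterior has risk $1/4$, and it is fair if $P^\rho=P$.

**Lemma 4.2.** Every classifier satisfies $\mathrm R(Q)+\mathrm{EO}(Q)\ge\frac14+\frac18\mathrm{TV}(P,P^Q)$.

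*Proof.* Let $e=\mathbb P_{(r,z)\sim P}(Q(b,r,z)\ne z)$, and let $\mathrm R_g$ be the risk in group $g$. Then $\mathrm R_b\ge\frac14+\frac e2$. Both groups have the same label law, so $|\mathrm R_a-\mathrm R_b|\le\mathrm{EO}$. The row labels alone give $\mathrm{EO}\ge\frac14(\mathrm{TV}(P,P^Q)-e)$. Therefore

$$\mathrm R+\mathrm{EO}\ge \mathrm R_b+\tfrac12\mathrm{EO}\ge\tfrac14+\tfrac e2+\tfrac18\big(\mathrm{TV}(P,P^Q)-e\big).\qquad∎$$

Call $(r,j)$ a *cell*, and write $\bar P(r,j)=P(r,j,+1)-P(r,j,-1)$. We will use

$$\mathrm{TV}(P,P^Q)\ge\tfrac12\sum_{r,j}|\bar P(r,j)-\bar P^Q(r,j)|.\tag{2}$$

### 4.2 Stochastic Classifiers

A posterior can encode about $CK/\varepsilon^2$ unknown signs while paying only $K$ in divergence. Each voter serves a single pair of columns, so the costs of the different pairs are averaged rather than added.

**Proposition 4.3.** For EO, $m\ll C\min\{C,K/\varepsilon^2\}/\varepsilon^2$ examples are insufficient. For DP, $m\ll C/\varepsilon^2$ examples are insufficient.

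*Proof.* The classical term covers $C=2$, so assume $C\ge3$. Let $T=\lfloor C/3\rfloor$ and $Z=\min\{T,\lfloor K/\eta^2\rfloor\}$. Let $P'$ be uniform. For independent uniform signs $\theta_{r,j}$, let

$$P(r,j,u)=\frac{1+\eta\,\theta_{r,j}u}{2ZT}.$$

For $j\in[T]$ and $v\in\{\pm1\}^Z$, the voter $h_{j,v}$ predicts $(j,v_r)$ on $(a,r,z)$. Let $\rho^*$ draw $j$ uniformly, and then draw independent signs $v_r$ with means $\eta\theta_{r,j}$. Then $P^{\rho^*}=P$, so $\rho^*$ is fair. Each biased sign contributes at most $\eta^2$ to the divergence, so $\mathrm{KL}(\rho^*\|\pi)\le Z\eta^2\le K$.

Since $P'$ is known, $P^{\widehat Q}$ is a statistic, and the sample can be simulated from $m$ draws of $P$. Flipping one sign $\theta_{r,j}$ moves $P$ by $H^2=O(\eta^2/(ZT))$. If $m\ll ZT/\eta^2$, then (A) shows that each cell has $|\bar P-\bar P^{\widehat Q}|\ge\eta/(ZT)$ with probability at least $3/8$. By (B), (2) and Lemma 4.2, with probability at least $1/16$,

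$$\mathrm J(\widehat Q)\ge\tfrac14+\tfrac{\eta}{256}>\mathrm R(\rho^*)+\varepsilon.$$

For DP, take $Z=1$ and omit the row. In group $b$, let $x=y\sim P$. In group $a$, let $x$ be a fixed symbol and $y$ a uniform column. With equal group sizes this is admissible, since $\eta\le1/2$. The voter $h_{j,v}$ predicts $x$ in group $b$ and $(j,v)$ in group $a$.

The same $\rho^*$ is fair and has the Bayes risk. If $Q$ has risk $e$ in group $b$, then

$$\mathrm J(Q)-\mathrm R(\rho^*)\ge\tfrac e2+\tfrac12\mathrm{DP}(Q)\ge\tfrac12\mathrm{TV}(P,p_a).$$

The argument above, with $p_a$ in place of $P^{\widehat Q}$, completes the proof. ∎

### 4.3 Deterministic Classifiers

The remaining term is present even when the fair competitor is a single voter.

**Proposition 4.4.** If $C^2\ge K/\varepsilon^4$, then $m\ll(C^4K/\varepsilon^4)^{1/3}$ examples are insufficient for EO.

*Proof.* See Appendix A.1. ∎

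*Proof of the lower bounds in Theorem 4.1.* For DP, combine Proposition 4.3 with the classical term. The same two bounds settle EO when $(C^4K/\varepsilon^4)^{1/3}\le CK/\varepsilon^4$. Otherwise $C\ge(K/\varepsilon^4)^2$, and Proposition 4.4 applies. ∎

In contrast, the bounds of Proposition 4.3 are specific to mixtures.

**Proposition 4.5.** Suppose that tightness is required only for point masses $\rho^*$. Let $N=C$ for DP. For EO, let $N=C^2$ and assume that $y$ is independent of $g$. Then a certifying learner exists with

$$m\lesssim(N^2K/\varepsilon^4)^{1/3}+(\sqrt{NK}+K)/\varepsilon^2.$$

*Proof.* We use Theorem 1.2 of Diakonikolas et al. (2021). It states that $O((N^2L/\varepsilon^4)^{1/3}+(\sqrt{NL}+L)/\varepsilon^2)$ draws from two laws on $N$ points distinguish equality from $\mathrm{TV}\ge\varepsilon$, with error probability at most $e^{-L}$.

Here $\mathrm F(h)$ is the distance between the two groups' laws of $h(x)$ for DP, or of $(y,h(x))$ for EO. At most $e^K$ voters have $\pi(\{h\})\ge e^{-K}$. Test each at distance $\varepsilon/3$ with $L=K+\ln(3/\delta)$, and estimate all their risks within $\varepsilon/3$ by Hoeffding's inequality. Return the accepted voter of least empirical risk $\widehat{\mathrm R}$, with $B=\widehat{\mathrm R}+2\varepsilon/3$. If no voter is accepted, or a group has too few examples, return $B=2$. ∎

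The EO instances of Proposition 4.3 satisfy this independence assumption, so the two results can be compared directly.

| Setting | Point masses | All posteriors |
|---|---|---|
| DP, $K=1$, fixed $\varepsilon$ | $O(C^{2/3})$ | $\Theta(C)$ |
| EO, $K=C$, fixed $\varepsilon$ | $O(C^{5/3})$ | $\Theta(C^2)$ |
| EO, $K=1$, $C\asymp\varepsilon^{-2}$ | $O(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-6})$ |

## 5 An Optimal Self-Certifying Algorithm

With far fewer than $C^2$ examples, the confusion matrices cannot be estimated. Our algorithm instead learns, in each round, a weak rule for guessing the group from the current prediction. It then penalizes the voters on which this rule succeeds.

### 5.1 A Loss That Detects Unfairness

Fix a label $y$, a posterior $\rho$ and an integer $k\ge1$. A *couple* consists of two independent inputs with label $y$, one from each group. We use three independent batches of $k$ couples.

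1. **Weights.** Let $\hat s^h_c$ be the sum, over the two groups, of the empirical frequency of $h(x)=c$ in the first batch. Let $\hat s_c$ be its average under $\rho$, and set
$$\omega_c=1+\frac1{k(\hat s_c+1/C)}\ \le\ \Lambda:=1+\frac Ck.$$
2. **Guess.** From each couple of the second batch, pick one input by a fair coin and draw a prediction from $\rho$. Mark the prediction $+1$ for group $a$ and $-1$ for group $b$. Let $\varphi_c$ be the average mark of the predictions equal to $c$, or $0$ if there are none. Set $\psi_c=\omega_c\varphi_c$.
3. **Loss.** With the third batch $(x_l^a,x_l^b)_{l\le k}$, set
$$\xi(h)=\frac1k\sum_{l=1}^k\big(\psi_{h(x^a_l)}-\psi_{h(x_l^b)}\big).$$

Normalizing by counts follows Chan et al. (2014), and reducing the weight of frequent classes follows the flattening of Diakonikolas and Kane (2016). The new ingredient is part *(ii)* below, which controls the individual voters in the mixture although each may be very unfair.

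**Lemma 5.1.** Let $\chi=\mathbb E\,\rho[\xi]$. Then $|\xi|\le2\Lambda$, and:

*(i)* $\chi\ge\frac12\Delta_y(\rho)^2$;

*(ii)* $\mathbb E\,\rho[\xi^2]\le2\Lambda\chi+12\Lambda+6\Lambda^2/k$;

*(iii)* for any posterior $\rho^*$, given $\psi$, the variable $\rho^*[\xi]$ has variance at most $2\Lambda^2/k$ and mean at most $2\Lambda\Delta_y(\rho^*)$ in absolute value.

*Proof.* See Appendix A.2. ∎

### 5.2 Learning Procedure

We combine this loss with exponential weights and averaging of the iterates (Catoni, 2004; Cesa-Bianchi et al., 2004).

> **Algorithm 1.** *Input:* $2m$ examples, a prior $\pi$, an accuracy $\varepsilon$.
>
> 1. Set $k=\min\{\lfloor m/C\rfloor,C\}$, $n=\lceil2m/k\rceil$, $V=24(C/k+C^2/k^3)$ and $\beta=\varepsilon^2/V$.
> 2. Let $N_{y,g}$ be the counts in the first $m$ examples. For each label, form $N_y=\min_gN_{y,g}$ couples in order of appearance. Cut them into piles of size $k$ and at most one smaller pile. Add empty piles to reach $n$ piles, of sizes $M_1,\dots,M_n$.
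> 3. Set $\rho_1=\pi$. For $t=1,\dots,n$:
>    - Draw a pile $i$ uniformly. If this is its $j$-th visit, let $k'=\lfloor M_i/(3\cdot2^j)\rfloor$.
>    - Build $\xi$ from $\rho_t$ and $3k'$ unused couples of the pile. Set $\xi_t=(k'/k)^2\xi$, or $\xi_t=0$ if $k'=0$.
>    - With the $t$-th example of the second half, set $\ell_t(h)=\varepsilon\mathbf 1[h(x_t)\ne y_t]+\xi_t(h)$.
>    - Update $\rho_{t+1}\propto e^{-\beta\ell_t}\rho_t$.
> 4. Output $\hat\rho=\frac1n\sum_{t=1}^n\rho_t$ and
> $$B=\frac1{\varepsilon n}\min_\rho\Big\{\sum_t\rho[\ell_t]+\frac{\mathrm{KL}(\rho\|\pi)+\ln(2/\delta)}\beta\Big\}+(A+4)\varepsilon,$$
> where $A=A(\kappa,\delta)$ is the constant in (4) below.

There are at most $m/(2k)+C\le n$ nonempty piles. No pile runs out, since $\sum_{j\ge1}2^{-j}=1$. The minimum in Step 4 has the closed form (1).

The following guarantee also covers competitors that are only approximately fair.

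**Theorem 5.2.** Let $\varepsilon\le1/3$, $C\ge1/\varepsilon$ and $m\ge C/\varepsilon^2$, and let $\mathcal D$ be admissible. With probability at least $1-\delta$, we have $\mathrm R(\hat\rho)+\mathrm{EO}(\hat\rho)\le B$. For each posterior $\rho^*$, with probability at least $1-\delta$,

$$B-\mathrm R(\rho^*)\lesssim\varepsilon+\frac{\mathrm{KL}(\rho^*\|\pi)+1}{\varepsilon^3}\Big(\frac Cm+\frac{C^4}{m^3}\Big)+\frac{\mathrm{EO}(\rho^*)}\varepsilon\Big(1+\frac{C^2}m\Big).$$

*Proof.* The hypotheses give $k\ge1/\varepsilon$, $2m\le nk\le3m$ and $n\le m$. Let $\mathbb E_t$ denote expectation given the groups and labels of the first half and everything used before round $t$. Under this conditioning, the unused couples are independent and have the laws required by Lemma 5.1. Put $\chi_t=\mathbb E_t\,\rho_t[\xi_t]\ge0$.

*Step 1: moments.* For $1\le k'\le k\le C$, Lemma 5.1 applies with $\Lambda\le2C/k'$. Hence $(k'/k)^2\Lambda\le2C/k$ and $(k'/k)^4\Lambda^2/k'\le4C^2/k^3$. It follows that

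$$|\xi_t|\le V,\qquad\mathbb E_t\,\rho_t[\xi_t^2]\le V(1+\chi_t).\tag{3}$$

*Step 2: the mean loss controls EO.* At round $t$, let $j_i$ be the index of the next visit to pile $i$, and $k_i$ the corresponding batch size. Let $\Delta_i=\Delta_y(\rho_t)$ for the label $y$ of the pile, with $\Delta_i=0$ for an empty pile. Lemma 5.1*(i)* gives

$$\chi_t\ge\frac1{2n}\sum_i(k_i/k)^2\Delta_i^2.$$

Let $\Gamma$ be the value of $\frac1n\sum_i4^{j_i}$ after the last round. Since $M_i\le3\cdot2^{j_i}(k_i+1)$, the Cauchy–Schwarz inequality yields

$$\sum_y\frac{N_y}m\Delta_y(\rho_t)=\sum_i\frac{M_i}m\Delta_i\le9\sqrt\Gamma\Big(\sqrt{2\chi_t}+\frac1k\Big).$$

Let $E_0=\sum_{y,g}|\mathbb P(y,g)-N_{y,g}/m|$. Admissibility gives $\kappa\,\mathbb P(y)\le\min_g\mathbb P(y,g)$, so

$$\kappa\,\mathrm{EO}(\rho_t)\le9\sqrt\Gamma\,(\sqrt{2\chi_t}+\varepsilon)+E_0.$$

We have $\mathbb E\,\Gamma=4(1+3/n)^n\le4e^3$ and $\mathbb E\,E_0\le\sqrt{2C/m}\le\sqrt2\,\varepsilon$. Apply Markov's inequality to both, followed by the AM–GM inequality. This gives a constant $A=A(\kappa,\delta)$ such that, with probability at least $1-\delta/2$,

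$$\mathrm{EO}(\rho_t)\le\frac{\chi_t}{2\varepsilon}+A\varepsilon\qquad\text{for all }t.\tag{4}$$

*Step 3: validity.* Let $\zeta_t=\rho_t[e^{-\beta\ell_t}]$, so that $\prod_t\zeta_t=\pi[e^{-\beta\sum_t\ell_t}]$. By (3), $|\beta\ell_t|\le1$ and $\beta\,\mathbb E_t\rho_t[\ell_t^2]\le4\varepsilon^2(1+\chi_t)$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$ and $4\varepsilon^2\le1/2$,

$$\mathbb E_t\zeta_t\le\exp\Big(-\beta\big[\varepsilon \mathrm R(\rho_t)+\tfrac12\chi_t-4\varepsilon^2\big]\Big).$$

The product $\prod_t(\zeta_t/\mathbb E_t\zeta_t)$ has mean one. By Markov's inequality and (1), with probability at least $1-\delta/2$,

$$\frac1n\sum_t\Big(\mathrm R(\rho_t)+\frac{\chi_t}{2\varepsilon}\Big)\le B-A\varepsilon.$$

Combining this with (4) and the convexity of $\mathrm R+\mathrm{EO}$ proves validity.

*Step 4: tightness.* Condition on the past, the chosen pile $i$ and $\psi$. By Lemma 5.1*(iii)*, $\rho^*[\ell_t]$ has variance at most $1+8C^2/k^3\le V$. Its mean is within $4CM_i\Delta_y(\rho^*)/k^2$ of $\varepsilon \mathrm R(\rho^*)$. Since $\mathbb EN_y\le m\mathbb P(y)$ and $nk\ge2m$, this last bound has expectation at most $(2C/k)\mathrm{EO}(\rho^*)$. The centered terms are martingale differences, so

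$$\mathbb E\Big|\frac1n\sum_t\rho^*[\ell_t]-\varepsilon \mathrm R(\rho^*)\Big|\le\sqrt{\frac Vn}+\frac{2C}k\mathrm{EO}(\rho^*).$$

Apply Markov's inequality and take $\rho=\rho^*$ in the definition of $B$. The claim follows from

$$\frac1\varepsilon\sqrt{\frac Vn}\le\varepsilon+\frac V{n\varepsilon^3},\qquad\frac Ck\le1+\frac{2C^2}m,\qquad\frac Vn\le\frac{12}m\Big(C+\frac{C^2}{k^2}\Big)\lesssim\frac Cm+\frac{C^4}{m^3}.\qquad∎$$

*Proof of the upper bounds in Theorem 4.1.* It suffices to reach accuracy $O(\varepsilon)$, because rescaling $\varepsilon$ changes the stated bounds by constant factors. Proposition 3.2 handles DP, and it handles EO when $C\le K/\varepsilon^2$. Otherwise, apply Theorem 5.2 with $m\ge CK/\varepsilon^4+(C^4K/\varepsilon^4)^{1/3}$. ∎

## 6 Conclusion

We have determined the sample complexity of PAC-Bayesian certification for multi-class Demographic Parity and Equalized Odds, with no logarithmic gaps in $C$, $K$ or $\varepsilon$. Cancellation between voters lets a posterior of small divergence encode many parameters, and any learner must pay to recover them.

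The characterization treats $\kappa$ and $\delta$ as constants and measures tightness against fair posteriors. We do not claim that the term in $\mathrm{EO}(\rho^*)$ of Theorem 5.2 is optimal. Algorithm 1 certifies only the posterior it returns, and it remains open whether a bound valid for all posteriors at once can reach the same rate.

## A Deferred Proofs

### A.1 Proof of Proposition 4.4

We adapt the heavy and light cells used in closeness testing (Batu et al., 2013; Diakonikolas and Kane, 2016). A learner may discard examples, so after multiplying $m$ by an absolute constant we may assume that $m$ is large.

**Construction.** Let $Z=T=\lfloor C/3\rfloor$, which gives $N=T^2$ cells. Divide them into $\lfloor K\rfloor$ blocks of size $O(N/K)$, and give each block a uniform sign $\tau$. Set $q=4m/N$ and $\mu=\eta q$. The hypotheses give $q\le1/10$.

Independently, declare each cell *heavy* with probability $q$ and *light* otherwise, and give it a uniform sign $\sigma$. Define two measures $\nu$ and $\nu'$ on the triples $(r,j,u)$.

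- In a heavy cell, both put mass $1/2$ on each value of $u$.
- In a light cell, $\nu'$ puts mass $\mu$ on $u=\sigma$, and $\nu$ puts mass $\mu$ on $u=\tau\sigma$.

Both measures have the same total mass $W$ and the same row marginal. Set $P=\nu/W$ and $P'=\nu'/W$.

A voter chooses one sign for each block. On the input $(a,r,(j,u))$, it multiplies $u$ by its sign for the block of $(r,j)$ and predicts the resulting column. The voter with the true signs is fair, and its point mass has divergence $\lfloor K\rfloor\ln2\le K$.

Observe two independent Poisson processes with intensities $\nu$ and $\nu'$. For large $m$, with probability at least $0.99$, we have $3m\le W\le7m$ and both processes contain at least $m$ points. When there are enough points, put them in random order, simulate a sample from $\mathcal D(P,P')^m$, and run the learner. Otherwise let $\widehat Q$ be a fixed classifier.

**The block signs are hidden.** Given the block signs, the observations in different cells are independent. Record a cell's observation as a list of $l$ points in random order, each with its process of origin and its value of $u$. There are $4^l$ such lists.

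In a heavy cell, each list has probability $e^{-2}2^l4^{-l}/l!$. In a light cell, each has probability at most $\mu^l/l!$. After averaging over $\sigma$, this probability does not depend on $\tau$ when $l\le1$. Since $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/(x+x')$, the two values of $\tau$ give laws for one cell with

$$H^2\le\sum_{l\ge2}4^l\,\frac{(\mu^l/l!)^2}{q\,e^{-2}2^l4^{-l}/l!}=\frac{e^2}q\sum_{l\ge2}\frac{(8\mu^2)^l}{l!}=O(\eta^4q^3).$$

Summing over a block gives $O(\eta^4m^3/(N^2K))$, which is at most $1/16$ by the assumption on $m$.

**Many cells are imitated incorrectly.** Fix a cell $(r,j)$. Condition on the event that it is light and receives no point. This event has probability $(1-q)e^{-2\mu}\ge2/3$. It is independent of all the signs and of the other cells.

Let $f(u)$ be the probability that $\widehat Q$ predicts $(j,+1)$ on $(a,r,(j,u))$, minus the probability that it predicts $(j,-1)$. Put $\alpha=(f(1)-f(-1))/2$. Separating this cell's contribution to $P^{\widehat Q}$ gives

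$$W\big(\bar P-\bar P^{\widehat Q}\big)(r,j)=\sigma\mu(\tau-\alpha)+Y,$$

where $(\tau,\alpha,Y)$ is independent of the cell's sign $\sigma$.

By (A), $\tau\alpha\le0$ with probability at least $3/8$, and then $|\tau-\alpha|\ge1$. In that case the right side has absolute value at least $\mu$ for at least one of the two values of $\sigma$. The cell therefore contributes at least $\mu/W$ to the sum in (2) with probability at least $\frac23\cdot\frac38\cdot\frac12=\frac18$.

By (B), with probability at least $\frac1{16}-0.01>\frac1{20}$, the simulation succeeds and

$$\mathrm{TV}(P,P^{\widehat Q})\ge\frac{N\mu}{32\cdot7m}=\frac\eta{56}.$$

Lemma 4.2 then gives $\mathrm J(\widehat Q)\ge\frac14+\frac\eta{448}>\frac14+\varepsilon$. Averaging over the construction yields one distribution on which the learner fails with probability at least $1/20$. ∎

### A.2 Proof of Lemma 5.1

For a voter $h$, let $d^h=p^h_{y,a}-p^h_{y,b}$ and $s^h=p^h_{y,a}+p^h_{y,b}$. Let $d$ and $s$ be their averages under $\rho$. The entries of each of $s^h$, $s$, $\hat s^h$ and $\hat s$ sum to $2$. Put $r_c=d_c/s_c$, with $0/0=0$.

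Since $|\psi_c|\le\Lambda$, we have $|\xi|\le2\Lambda$. Given $\psi$, the variable $\xi(h)$ is a sum of $2k$ independent terms bounded by $\Lambda/k$, with total mean $\langle d^h,\psi\rangle$. The same holds after averaging over $h\sim\rho^*$, which proves *(iii)*.

Let $I_c$ indicate that class $c$ is predicted in the second batch. Let $\mathcal G$ record the first batch and the $k$ predictions of the second batch, but not their marks. Given $\mathcal G$, the variables $\varphi_c$ are independent, with means $r_cI_c$ and variances at most $I_c$. Consequently

$$\chi=\mathbb E\sum_c\omega_cI_cs_cr_c^2.\tag{5}$$

**Proof of *(i)*.** The indicator $I_c$ is independent of $\omega$, and

$$\mathbb EI_c=1-(1-s_c/2)^k\ge\frac{s_c}{s_c+2/k}.$$

The definition of $\omega_c$ gives

$$\sum_c\frac{s_c+2/k}{\omega_c}\le\sum_c\Big(s_c+2\hat s_c+\frac2C\Big)=8.$$

By (5) and the Cauchy–Schwarz inequality,

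$$\chi\ge\mathbb E\sum_c\frac{\omega_cd_c^2}{s_c+2/k}\ge\frac{\|d\|_1^2}8=\frac{\Delta_y(\rho)^2}2.$$

**Proof of *(ii)*.** We have $\mathbb E\,\xi(h)^2\le2\Lambda^2/k+\mathbb E\langle d^h,\psi\rangle^2$. Given $\mathcal G$, split the last term into a squared mean and a variance. Using $|d^h_c|\le s^h_c$ and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\langle d^h,\psi\rangle^2\mid\mathcal G\big]\le2\sum_cs^h_c\omega_c^2r_c^2I_c+\sum_c(s_c^h)^2\omega_c^2I_c.$$

Average over $h\sim\rho$ and over $\mathcal G$. By (5), the first term contributes at most $2\Lambda\chi$.

For the second term, use $(s^h_c)^2\le4\hat s_c^h+2(s_c^h-\hat s_c^h)^2$ and $\mathbb E(s_c^h-\hat s_c^h)^2\le s_c^h/k$. Its contribution is at most

$$4\,\mathbb E\sum_c\hat s_c\omega_c^2I_c+\frac{4\Lambda^2}k.$$

Finally, $\hat s_c\omega_c\le\hat s_c+1/k$ and $\sum_cI_c\le k$, so $\sum_c\hat s_c\omega_c^2I_c\le3\Lambda$. Adding the contributions gives $2\Lambda\chi+12\Lambda+6\Lambda^2/k$. ∎
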